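\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Em}{E_{min}}
\newcommand{\av}[1]{\langle #1\rangle_{\cS}}
\DeclareMathOperator{\Cov}{Cov}

\title{Does it take uniform convergence to show that bad solutions are rare?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Martinetz and Martinetz computed the mean volume of the parameters that fit $n$ training samples and yet have a large true error. They deduced that it is exponentially small compared with the mean volume of all fitting parameters. Their proof uses the uniform convergence theorem of Vapnik and Chervonenkis, followed by a chain of estimates. We prove both statements in a few lines each, with the same constants and with no assumption on the VC-dimension. The volume formula comes from measuring one set by its slices, which is a classical device. The exponential decay comes from a single comparison of the good classifiers with the average bad one, which also gives a slightly sharper bound. Two examples show that joint measurability and the correlation condition of the original paper cannot be omitted.
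\end{abstract}

\section{Introduction}

A large neural network can fit its training data in many ways, and it can even fit random labels \cite{Zhang}. Some of these fits predict poorly, but training seldom returns them. One possible reason is that they occupy little room in parameter space.

To make this precise, let labelled inputs $(x,y)$ follow a distribution $P$, and let $\cS=((x_1,y_1),\dots,(x_n,y_n))$ consist of $n\geq1$ independent draws from $P$. The true error and the training error of a classifier $h_w$ with parameters $w$ are
\begin{equation*}
E(w)=P\{h_w(x)\neq y\},\qquad E_{\cS}(w)=\frac1n\,\#\{i: h_w(x_i)\neq y_i\}.
\end{equation*}
We call $w$ a solution if $E_{\cS}(w)=0$, and bad if $E(w)$ exceeds the best possible value by at least $\eps$. The main theorem of Martinetz and Martinetz \cite{MM} gives the mean volume of the bad solutions. Its first corollary bounds this volume relative to the mean volume of all solutions. Under a correlation condition, the second corollary transfers the bound to the fraction of bad solutions.

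Weighting a classifier by $(1-E)^n$, its probability of being a solution, has a long history. It underlies exhaustive learning \cite{Schwartz}, the annealed approximation of statistical mechanics \cite{Seung}, and the rigorous learning curves of \cite{Haussler}. PAC-Bayesian theory averages over an arbitrary prior and needs no VC-dimension \cite{McAllester}. Closest to \cite{MM} are Marcu and Pr\"ugel-Bennett \cite{Marcu}, who bound the annealed fraction of bad solutions for beta-distributed errors, and the follow-up \cite{MLM}, which derives the volume formula for finite function sets by linearity of expectation. When perfect classifiers have positive prior mass, exponential bounds hold without a correlation condition \cite{MLM}, \cite{Buzaglo}. The distribution of the error among the solutions has also been studied for linear classifiers \cite{Theisen}, \cite{Chen}.

In this paper we give a short route through the results of \cite{MM}. For the main theorem we replace uniform convergence by Cavalieri's principle. This step is folklore, and we claim no priority for it. Our own contribution is the proof of the decay bound. It compares each good classifier with the \emph{mean} over the bad ones, so that the quantity to be bounded appears as a factor and can be divided out. We know of no shorter proof of the theorem together with its decay bound.

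\section{Preliminaries, Notations and Definitions}

We keep the notation of \cite{MM}. The parameter set $\W$ carries a measure $dw$, called volume and written $\vert\cdot\vert$, with $0<\Omega=\vert\W\vert<\infty$. In \cite{MM} this is Lebesgue measure on a compact subset of $\mathbb{R}^N$, but any finite measure will do. As usual, the set of triples $(w,x,y)$ with $h_w(x)=y$ is taken to be measurable in the product space. This holds for neural networks with Borel activation functions and a fixed rule for breaking ties. The convention is not spelled out in \cite{MM}, but Section~\ref{sec:meas} shows that one of this kind is needed there too.

With $\Em=\inf_w E(w)$ and $\eps\geq0$ we write
\begin{eqnarray*}
\W_\eps&:&\hbox{the bad parameters, those with $E(w)\geq\Em+\eps$}\\
\Omega_\eps&:&\hbox{the volume of $\W_\eps$}\\
\omega_\eps(\cS)&:&\hbox{the volume of the solutions in $\W_\eps$}\\
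\omega(\cS)=\omega_0(\cS)&:&\hbox{the volume of all solutions}\\
g_\eps=1-\Omega_\eps/\Omega&:&\hbox{the share of good parameters in $\W$}\\
\phi_\eps(\cS)=\omega_\eps(\cS)/\omega(\cS)&:&\hbox{the share of bad parameters among the solutions.}
\end{eqnarray*}
The mean over training sets is $\av{\cdot}$. As in \cite{MM}, over-parameterization means that $\omega(\cS)>0$ almost surely. We assume this in the corollaries, so that the ratios are defined. Theorem~\ref{thm} does not need it.

Our one tool is Cavalieri's principle, the fact by which product measure is defined \cite[Section~18]{Billingsley}. If $\mu$ and $\nu$ are finite measures on $A$ and $B$, and $F\subseteq A\times B$ belongs to the product $\sigma$-algebra, then
\begin{equation}
\int_B\mu\{a:(a,b)\in F\}\,d\nu(b)=\int_A\nu\{b:(a,b)\in F\}\,d\mu(a),\label{slices}
\end{equation}
and both integrands are measurable. The short standard proof is recalled in the Appendix.

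\subsection{Density of Classifiers (DOC)}

The density of classifiers $D(E)\,dE$ is the image of the volume under the map $w\mapsto E(w)$. That is,
\begin{equation}
\int_0^1 f(E)\,D(E)\,dE=\int_\W f(E(w))\,dw\qquad\hbox{for every Borel function $f\geq0$.}\label{doc}
\end{equation}
This is the unique measure on $[\Em,1]$ whose tails are the volumes $\Omega_\eps$, so it agrees with the DOC of \cite{MM}. It may have point masses, as it does for random labels. Integrals against it include their endpoints.

\section{Results}

We begin with the main theorem of \cite{MM}, here without the assumptions of compactness and finite VC-dimension. The Appendix contains its proof and that of Corollary~\ref{cor1}.

\begin{theorem}\label{thm}
Let $0\leq\eps\leq1-\Em$. Then
\begin{equation}
\av{\omega_\eps(\cS)}=\int_{\W_\eps}(1-E(w))^n\,dw=\int_{\Em+\eps}^1(1-E)^nD(E)\,dE\leq\Omega_\eps\,(1-\Em-\eps)^n.\label{main}
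\end{equation}
\end{theorem}

The first two expressions both measure the set of pairs $(w,\cS)$ in which $w$ is a bad solution for $\cS$. To compare the bad solutions with all solutions, we introduce the advantage
\begin{equation*}
u(w)=\max\{\Em+\eps-E(w),\,0\}
\end{equation*}
of $w$ over the threshold. A good classifier is at least $e^{nu(w)}$ times as likely to be a solution as the average bad one. Integrating this statement gives the decay bound.

\begin{corollary}\label{cor1}
Let $0\leq\eps<1-\Em$. Then
\begin{eqnarray}
\frac{\av{\omega_\eps(\cS)}}{\av{\omega(\cS)}}
&=&\frac{\int_{\Em+\eps}^1(1-E)^nD(E)\,dE}{\int_0^1(1-E)^nD(E)\,dE}\label{ratio}\\
&\leq&\frac{\Omega_\eps}{\int_\W e^{nu(w)}\,dw}\label{new}\\
&\leq&\frac{\Omega_\eps}{\Omega}\,\frac{1}{(1-g_{\eps/2})+g_{\eps/2}\,e^{\eps n/2}}\label{old}\\
&\leq&\frac{1}{g_{\eps/2}}\,e^{-\eps n/2},\label{decay}
\end{eqnarray}
where the last step requires $g_{\eps/2}>0$.
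\end{corollary}

Lines \eqref{ratio}, \eqref{old} and \eqref{decay} make up Corollary~1 of \cite{MM}. The additional line \eqref{new} is what our proof produces first. It also implies the bounds with a free parameter $a>1$ in the appendix of \cite{MM}, because $u\geq(1-1/a)\eps$ on a share $g_{\eps/a}$ of $\W$.

The passage to $\phi_\eps$ is already short in \cite{MM}, and we take it from there. Since $\omega_\eps=\phi_\eps\,\omega$, the definition of covariance reads
\begin{equation}
\av{\phi_\eps(\cS)}=\frac{\av{\omega_\eps(\cS)}}{\av{\omega(\cS)}}-\frac{\Cov(\phi_\eps,\omega)}{\av{\omega(\cS)}}.\label{cov}
\end{equation}
Together with \eqref{decay} and Markov's inequality, this proves the following.

\begin{corollary}\label{cor2}
The mean $\av{\phi_\eps(\cS)}$ is at most the ratio \eqref{ratio} exactly when $\Cov(\phi_\eps,\omega)\geq0$, and equal to it exactly when the covariance vanishes. If the covariance is non-negative and $g_{\eps/2}>0$, then for every $\gamma>0$
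\begin{equation*}
\mathrm{Prob}\{\phi_\eps(\cS)\geq\gamma\}\leq\frac1\gamma\,\frac{\av{\omega_\eps(\cS)}}{\av{\omega(\cS)}}\leq\frac{1}{\gamma\,g_{\eps/2}}\,e^{-\eps n/2}.
\end{equation*}
\end{corollary}

\subsection{Mean true error}

Draw $\cS$, then draw a solution uniformly, and let $E_n$ be the mean of its true error. This error is at least $\Em+\eps$ with probability $\av{\phi_\eps(\cS)}$. The ratio \eqref{ratio} is the corresponding tail of the distribution proportional to $(1-E)^nD(E)\,dE$. The mean of a distribution on $[\Em,1]$ is $\Em$ plus the integral of its tail, so integrating \eqref{cov} over $\eps$ gives
\begin{equation*}
E_n=\frac{\int_0^1E\,(1-E)^nD(E)\,dE}{\int_0^1(1-E)^nD(E)\,dE}-\frac{1}{\av{\omega(\cS)}}\int_0^{1-\Em}\Cov(\phi_\eps,\omega)\,d\eps.
\end{equation*}
The first term therefore equals $E_n$ if all the covariances vanish, and bounds $E_n$ from above if none is negative. These are the two formulas for $E_n$ in \cite[Section~3.1]{MM}. The upper bound is obtained there from a correlation condition for every interval of errors. The condition for the tails is enough.

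\subsection{Discussion of results}

What has become simpler? In \cite{MM}, the two integrations in Theorem~\ref{thm} are exchanged by drawing a sequence of training sets and appealing to the uniform convergence theorem \cite{VC}. That theorem rests on symmetrization, a bound on the growth function and a tail inequality, and it is the reason for assuming a finite VC-dimension. The proof by slices uses none of these. For Corollary~\ref{cor1}, the proof in \cite{MM} cuts the range of errors into three pieces, estimates a compound fraction and expands a logarithm. Ours integrates one inequality.

Could the proof of Theorem~\ref{thm} use still less? Let $F$ be any measurable set of pairs $(w,x)$, let $h_w(x)=1$ on $F$ and $0$ elsewhere, and let every label be $1$. For $n=1$ and $\eps=0$, the first equality in \eqref{main} is then precisely \eqref{slices} for $F$. So Theorem~\ref{thm}, in the generality stated here, is equivalent to Cavalieri's principle. For this identity on its own, our proof is simpler than that of \cite{MM}, but it does not improve on the folklore exchange of integrals.

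\section{Examples}

The statements above are those tested in \cite{MM}, so we add no experiments. Instead we check that two of the hypotheses are needed. The proofs do not depend on this section.

\subsection{A function set without joint measurability}\label{sec:meas}

Finite VC-dimension is no substitute for joint measurability. We adapt a construction of Sierpi\'nski that is well known in VC theory \cite{Durst}, \cite{BenDavid}. Assume the continuum hypothesis, and choose a well-ordering $\prec$ of $[0,1]$ in which every point has at most countably many predecessors. Let $x$ be uniform on $[0,1]$, let every label be $0$, and let $\W=[0,2]$. Put $h_w(x)=1$ if $w\in[0,1]$ and $x\prec w$, and $h_w(x)=0$ otherwise.

The sets $\{x:h_w(x)=1\}$ are nested, so the VC-dimension is one. They are countable, so $E(w)=0$ for all $w$. For every $\cS$, the solutions are the interval $(1,2]$ together with countably many further points, so $\omega(\cS)=1$. Every quantity in \eqref{main} is defined, but for $\eps=0$ the first equality would read $1=2$. The continuum hypothesis is consistent with the usual axioms of set theory. Hence no proof can derive Theorem~\ref{thm} from finite VC-dimension and measurability in each variable separately.

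\subsection{A function set with negative correlation}

The annealed approximation is known to be unreliable when no classifier is perfect \cite{Seung}. Here is an elementary instance. Fix $n$, let $x$ be uniform on $\{1,\dots,3n\}$, let every label be $0$, and let $\W=[0,1]$. For $w<1/2$, the classifier errs exactly on $\{1,\dots,n\}$. Divide the other half of $\W$ into equal intervals, one for each set of $2n$ inputs, and let the classifier err exactly on that set. Every training set avoids one of these sets, so $\omega(\cS)>0$.

We have $\Em=1/3$. For $\eps=1/3$, the bad parameters are the second half of $\W$, and $g_{\eps/2}=1/2$. A single training input in $\{1,\dots,n\}$ eliminates every good parameter. Therefore
\begin{equation*}
\frac{\av{\omega_\eps(\cS)}}{\av{\omega(\cS)}}=\frac{1}{1+2^n},\qquad\hbox{whereas}\qquad\av{\phi_\eps(\cS)}\geq1-\left(\frac23\right)^n.
\end{equation*}
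For $n\geq6$, the mean fraction of bad solutions exceeds the value $2e^{-n/6}$ of \eqref{decay}. So without the correlation condition, even this weakest bound does not carry over to $\phi_\eps$.

\section{Discussion}

The explanation of generalization proposed in \cite{MM} is meant as an alternative to uniform convergence, and its proof can do without uniform convergence as well. Independence of the samples and Cavalieri's principle give the mean volume of the bad solutions. Monotonicity of $(1-E)e^E$ gives its relative decay. Neither step involves the capacity of the classifier or the nature of the volume. The results thus cover Gaussian priors, finite function sets, and the surface measure on the sphere used in the experiments of \cite{MM}.

We have not settled for which networks the correlation condition holds. The second example shows that over-parameterization and a large share of good classifiers do not guarantee it, so an answer must use more of the structure of the problem.

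\begin{thebibliography}{99}

\bibitem{Zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals, ``Understanding deep learning requires rethinking generalization,'' in \emph{ICLR}, 2017.

\bibitem{MM} J.~Martinetz and T.~Martinetz, ``Do highly over-parameterized neural networks generalize since bad solutions are rare?,'' arXiv:2211.03570, 2022.

\bibitem{Schwartz} D.~B. Schwartz, V.~K. Samalam, S.~A. Solla, and J.~S. Denker, ``Exhaustive learning,'' \emph{Neural Computation}, vol.~2, pp.~374--385, 1990.

\bibitem{Seung} H.~S. Seung, H.~Sompolinsky, and N.~Tishby, ``Statistical mechanics of learning from examples,'' \emph{Physical Review A}, vol.~45, pp.~6056--6091, 1992.

\bibitem{Haussler} D.~Haussler, M.~Kearns, H.~S. Seung, and N.~Tishby, ``Rigorous learning curve bounds from statistical mechanics,'' \emph{Machine Learning}, vol.~25, pp.~195--236, 1996.

\bibitem{McAllester} D.~A. McAllester, ``Some PAC-Bayesian theorems,'' \emph{Machine Learning}, vol.~37, pp.~355--363, 1999.

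\bibitem{Marcu} A.~Marcu and A.~Pr\"ugel-Bennett, ``Rethinking generalisation,'' arXiv:1911.04301, 2019.

\bibitem{MLM} J.~Martinetz, C.~Linse, and T.~Martinetz, ``Rethinking generalization of classifiers in separable classes scenarios and over-parameterized regimes,'' arXiv:2410.16868, 2024.

\bibitem{Buzaglo} G.~Buzaglo, I.~Harel, M.~Shpigel Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry, ``How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers,'' in \emph{ICML}, 2024. arXiv:2402.06323.

\bibitem{Theisen} R.~Theisen, J.~M. Klusowski, and M.~W. Mahoney, ``Good classifiers are abundant in the interpolating regime,'' arXiv:2006.12625, 2020.

\bibitem{Chen} A.~Y. Chen and A.~El Alaoui, ``How abundant are good interpolators?,'' arXiv:2606.06469, 2026.

\bibitem{Billingsley} P.~Billingsley, \emph{Probability and Measure}, 3rd ed. Wiley, 1995.

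\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory of Probability and its Applications}, vol.~16, pp.~264--280, 1971.

\bibitem{Durst} M.~Durst and R.~M. Dudley, ``Empirical processes, Vapnik--Chervonenkis classes and Poisson processes,'' \emph{Probability and Mathematical Statistics}, vol.~1, pp.~109--115, 1980.

\bibitem{BenDavid} S.~Ben-David, ``2 notes on classes with Vapnik--Chervonenkis dimension 1,'' arXiv:1507.05307, 2015.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection*{Proofs}

\noindent{\bf Theorem 1:}
\begin{proof}
The set
\begin{equation*}
F=\{(w,\cS):\ w\in\W_\eps\ \hbox{ and }\ h_w(x_i)=y_i\ \hbox{ for } i=1,\dots,n\}
\end{equation*}
is a finite intersection of measurable sets. Its slice at $\cS$ has volume $\omega_\eps(\cS)$. Its slice at $w\in\W_\eps$ has probability $(1-E(w))^n$, because the samples are independent. So \eqref{slices} is the first equality in \eqref{main}. The second is the definition \eqref{doc} of $D$, and the inequality holds because $E(w)\geq\Em+\eps$ on $\W_\eps$.
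\end{proof}

\noindent{\bf Corollary 1:}
\begin{proof}
Theorem~\ref{thm} for $\eps$ and for $0$ gives \eqref{ratio}. The inequalities are trivial if $\Omega_\eps=0$. Otherwise let $m=\av{\omega_\eps(\cS)}/\Omega_\eps$. By Theorem~\ref{thm}, this is the mean of $(1-E(w))^n$ over $\W_\eps$, and $m\leq(1-\Em-\eps)^n$.

The function $(1-E)e^E$ has derivative $-Ee^E\leq0$ on $[0,1]$. Hence every $w\notin\W_\eps$ satisfies
\begin{equation*}
(1-E(w))^n\ \geq\ (1-\Em-\eps)^n\,e^{nu(w)}\ \geq\ m\,e^{nu(w)}.
\end{equation*}
Over $\W_\eps$, where $u=0$, the two outer terms have the same integral by the choice of $m$. Integrating over all of $\W$ therefore gives
\begin{equation*}
\av{\omega(\cS)}\ \geq\ \frac{\av{\omega_\eps(\cS)}}{\Omega_\eps}\int_\W e^{nu(w)}\,dw,
\end{equation*}
which is \eqref{new}. Since $u\geq\eps/2$ on a share $g_{\eps/2}$ of $\W$ and $u\geq0$ on the rest, \eqref{old} follows. Finally, $\Omega_\eps\leq\Omega$ and $1-g_{\eps/2}\geq0$ give \eqref{decay}.
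\end{proof}

\noindent{\bf Cavalieri's principle} (the textbook argument, included for completeness){\bf :}
\begin{proof}
Consider the sets $F$ whose slices are measurable and for which \eqref{slices} holds with measurable integrands. They include every measurable rectangle $A'\times B'$, where both sides equal $\mu(A')\nu(B')$. They are closed under complements, since $\mu$ and $\nu$ are finite, and under countable disjoint unions, by monotone convergence. The rectangles include $A\times B$ and are closed under intersection. By Dynkin's $\pi$--$\lambda$ lemma \cite[Theorem~3.2]{Billingsley}, a family with these properties contains the whole $\sigma$-algebra generated by the rectangles.
\end{proof}

\end{document}
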